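# The Price of Mobility: Minimax Rates for Learning Linear Spatio-temporal Fields with Speed-Limited Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how fast mobile point sensors can learn an unknown spatio-temporal field. The field is a stable linear Gaussian system of order $n$, with bounded signal-to-noise ratio, on the $m$ sites of a $d$-dimensional periodic grid. It is measured for $N$ steps by $2\le k\le m$ sensors that move at unit speed. The error is the Bhattacharyya divergence per step between the true and learned laws of the whole field. We first give a random patrol and a polynomial-time algorithm with error $(nm/N)(m/k)^{2+1/d}$, up to logarithms, without assuming observability, controllability or fast mixing. We then show that static reference sensors lower the exponent to $2$ when $k\ge 12n$ and $N$ is polynomially large in $m$ and the memory of the field. Finally, for $m\ge64$, $n\ge2$ and $N\ge n^5m^7$, we prove that no adaptive motion strategy beats the exponent $2$, and that none beats $2+1/d$ when $n$ exceeds a constant multiple of $k$.

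*Key words:* System identification; Mobile sensors; Spatio-temporal fields; Minimax rates.

## 1 Introduction

A few robots are often asked to monitor a field that covers many sites, such as the temperature of a sea. Planning their routes requires a model of the field, and the model must itself be learned from readings taken on the move. [Lan and Schwager] formulated this problem for linear state space models. They gave move-and-stay strategies and a subspace algorithm that converges as the data grow, provided that a uniformly observable path is supplied. They left open which motion minimizes the learning error under motion constraints.

We answer this question in the minimax sense, with the error measured by a divergence rate. Consider $k\ge2$ sensors and a field of order $n\ge 2$ on a $d$-dimensional grid of $m\ge64$ sites, with bounded signal-to-noise ratio. For polynomially large $N$, the best achievable error is, up to logarithms,

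$$
\frac{nm}{N}\times\begin{cases}(m/k)^{2+1/d}, & k\le n/(4\cdot 6^d),\\[2pt] (m/k)^{2}, & 12n\le k\le m.\end{cases}
$$

The second line also requires the memory of the field to be short compared with $N$; Remark 3 gives the precise statement. The factor $nm/N$ is the error of a static sensor at every site. One factor $m/k$ reflects having fewer readings, and another reflects that a covariance needs two readings. The last factor, $(m/k)^{1/d}$, is the time a sensor needs to cross its share of the grid. On a closed path, the setting of [Lan and Schwager], the error in the first regime therefore falls as $k^{-3}$. In that regime a random patrol that ignores the data is optimal up to logarithms.

Subspace identification [Van Overschee and De Moor, 1996] has finite-sample theory for fixed sensors [Tsiamis and Pappas, 2019, Sun et al., 2025], as does the method of moments [Bakshi et al., 2023]. These bounds depend on the conditioning of the system. [Lee, 2022] removed the dependence on memory for systems with known inputs by using Hankel matrices of dyadic sizes, but that dependence returns under process noise. We borrow his use of dyadic scales and replace low-rank truncation by a clipping step that controls relative error. Hierarchical low-rank structure is also used for covariance estimation in [Armstrong et al., 2026].

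Our work is also related to learning autoregressions from randomly missing coordinates [Jalali and Willett, 2018, Dalle and De Castro, 2021, Ruwanpathirana et al., 2026]. There the sampling law is given, whereas we choose it subject to a speed limit. [Zhang et al., 2026] reassign sensors between separate trajectories driven by known inputs, while our field has no inputs and is seen only once. We know of no earlier minimax rate for hidden-state dynamics that accounts for the motion of the sensors.

Section 2 sets up the problem. Section 3 gives the strategies, the algorithm and the lower bound. Section 4 treats the system matrices, Section 5 concludes, and Appendix A contains the proofs.

Table 1. Main notation.

| Symbol | Meaning |
|---|---|
| $m,\ k,\ n,\ N$ | Numbers of sites, sensors, states and time steps |
| $s,\ \tau$ | Variance bound and memory of the field |
| $T_L$ | Covariance of $L$ consecutive readings of all sites |
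| $b,\ B=b^d$ | Bounds on the side and size of a patrol cell |
| $\eta,\ \lambda$ | Failure probability, and $\log(16mNs/\eta)$ |
| $\lesssim$ | Inequality up to a factor depending only on $d$ |

## 2 Problem formulation

### 2.1 Spatiotemporal Field Model

The sites form the torus $(\mathbb Z/M\mathbb Z)^d$, so $m=M^d$. For $d=1$ they are the waypoints of a closed path. The field $z_t\in\mathbb R^m$ is the stationary process

$$z_t=Cx_t,\qquad x_{t+1}=Ax_t+w_t.\tag{1}$$

Row $i$ of $C$ lists the spatial basis functions at site $i$. The matrix $A$ has spectral radius below one, and the $w_t$ are independent $N(0,Q)$ vectors, with $Q$ possibly singular. All three matrices are unknown. For a known $s\ge1$, let $\mathcal F(n,s)$ be the class of such fields with at most $n$ states and $\operatorname{Var}z_t(i)\le s$ at every site.

Let $\varrho(h)$ be the largest correlation between a linear function of $x_0$ and one of $x_h$. The *memory* of the field is $\tau=\sum_{h\ge1}\varrho(h)$. It is finite, but unbounded over $\mathcal F(n,s)$.

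### 2.2 Mobile Sensor Model

At times $t=1,\dots,N$, sensor $j$ is at a site $p_t^j$ and reads

$$y_t^j=z_t(p_t^j)+v_t^j.$$

The $v_t^j$ are independent standard normal variables, independent of the field. This is narrower than the model of [Lan and Schwager], which allows correlation with $w_t$.

A *motion strategy* chooses the initial positions freely and changes each coordinate of each position by at most one per step. It may use all past readings and private randomness. The strategies we construct never decrease a coordinate, so for $d=1$ they only move forward or stay.

### 2.3 Learning Accuracy Metric

Let $Y_t=z_t+v_t$ be what a sensor at every site would read, and let $T_L=\operatorname{Cov}(Y_1,\dots,Y_L)$. A *model* is a centered Gaussian process in $\mathbb R^m$ with nonsingular covariances $\widehat T_L$.

For positive definite $T,T'$, let $e^{\chi_i}$ be the eigenvalues of $T^{-1}T'$. The Bhattacharyya divergence between the corresponding Gaussian laws is

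$$\mathrm{Bh}(T,T')=\tfrac12\log\det\tfrac{T+T'}2-\tfrac14\log\det(TT')=\tfrac12\sum_i\log\cosh\tfrac{\chi_i}2.$$

Its square root is a metric [Sra, 2016], and $\mathrm{Bh}\le\frac12\mathrm{KL}$. We use the errors

$$\mathcal L_{\rm B}=\limsup_{H\to\infty}\frac{\mathrm{Bh}(T_H,\widehat T_H)}H,\qquad \mathcal L_{\rm KL}=\limsup_{H\to\infty}\frac{\mathrm{KL}(T_H\|\widehat T_H)}H.$$

The first measures how quickly a full array could tell the model from the field. The second is the excess log-loss of predicting with the model instead of the true Kalman filter. By data processing, $\mathcal L_{\rm KL}$ also bounds the excess log-loss per step along any later routes, adaptive or not, that use at most one sensor per site. This is the guarantee a planner needs.

**Problem 1.** *Choose a motion strategy and an estimator that minimize the worst-case error over $\mathcal F(n,s)$.*

**Remark 1.** Some sensors must move relative to others. Suppose two sites $i,i'$ are never occupied at the same time. This happens if $k=1$, and for any rigid formation on a closed path with $k(k-1)<m-1$. Let $x_t$ be scalar white noise of unit variance. The two fields $z_t=(e_i\pm e_{i'})x_t$ then give readings with the same law, although they are a constant distance apart in $\mathcal L_{\rm B}$.

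## 3 Learning the Field

### 3.1 Two teams of mobile sensors

#### 3.1.1 Motion Strategy

Let $2\le k\le m$. Cut each coordinate circle into $g=\lfloor(k/2)^{1/d}\rfloor$ arcs of length at most $b=\lceil M/g\rceil$. Products of arcs are called *cells*. Then $b\lesssim(m/k)^{1/d}$, and each cell has at most $B=b^d$ sites. Form two teams, each with one sensor per cell. At time $t$ all cells are shifted by $\lceil t/2\rceil(1,\dots,1)$, so they always tile the torus.

Divide time into *slots* of $2b$ steps, numbered from $1$. Each sensor tosses a fair coin for every slot, including a fictitious slot $0$. It is *active* in a slot if that coin shows heads and the previous one shows tails. In an active slot it occupies a uniformly random point of its cell and drifts with the cell. All these choices are independent.

This motion is feasible. Two active slots of a sensor are separated by $j\ge1$ idle slots, which give it $2bj+1$ moves. The required advance in each coordinate lies between $2$ and $b(j+1)\le 2bj$.

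For each team, let $W_t(i)$ be four times the size of the cell containing $i$ if an active sensor of that team is at $i$ at time $t$. Let $W_t(i)=0$ otherwise. Then $EW_t(i)=1$ and $EW_t(i)^2\le4B$. Following [Horvitz and Thompson, 1952], define

$$u_t(i)=W_t(i)\,y_t(i),\tag{2}$$

where $y_t(i)$ is the reading of that sensor. Given the field, the two teams produce independent unbiased estimates $u^1,u^2$ of $z$.

#### 3.1.2 Learning Algorithm

For a window length $L$, let $U_t^a=[u_t^a;\dots;u_{t+L-1}^a]$, and estimate $T_L$ by

$$\widehat S_L=I+\frac1{2(N-L+1)}\sum_{t=1}^{N-L+1}\left(U_t^1U_t^{2\top}+U_t^2U_t^{1\top}\right).$$

Put $\kappa=mB^2b\lesssim m(m/k)^{2+1/d}$. Slow modes may prevent $\widehat S_L$ from being accurate, but the next lemma shows that they spoil at most $n$ directions.

**Lemma 1.** *There are a constant $K_0=K_0(d)$ and an event $\mathcal E$ of probability at least $1-\eta/8$ with the following property. For each $L$, on $\mathcal E$ and outside an event of probability $2e^{-\lambda}$, the inequality*

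$$|c^\top(\widehat S_L-T_L)c|\le K_0s\lambda^3\sqrt{\kappa\Lambda/N}\;c^\top T_Lc$$

*holds in each of these cases, provided that $N\ge2\kappa\Lambda$:*

*(a) $\Lambda=2L$, for all $c$ in a subspace of codimension at most $n$;*

*(b) $\Lambda=2(L+\tau)$, for all $c$.*

See Appendix A.1 for the proof.

Lemma 1 controls only the largest relative error, and $T_L$ has $mL$ eigenvalues. To control their total we combine windows of different lengths.

**Definition 1 (Clipping).** *For positive definite $P,S$, obtain $\operatorname{clip}(P;S,\varepsilon)$ by moving each eigenvalue of $S^{-1/2}PS^{-1/2}$ to the nearest point of $[e^{-\varepsilon},e^{\varepsilon}]$, and then multiplying by $S^{1/2}$ on both sides.*

**Definition 2.** *Write $T\approx_{\varepsilon,r}T'$ if $e^{-\varepsilon}c^\top Tc\le c^\top T'c\le e^\varepsilon c^\top Tc$ on a subspace of codimension at most $r$.*

Take $K_0\ge1$. Set $\varepsilon_j=4K_0s\lambda^3\sqrt{\kappa2^j/N}$, and let $J$ be the largest integer with $\varepsilon_J\le1$. The algorithm has three steps.

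1. For $0\le j\le J$, obtain $S_j$ by moving the eigenvalues of $\widehat S_{2^j}$ into $[\frac12,\,2(1+2^jms)]$.
2. Set $R_0=\operatorname{clip}(I;S_0,6\varepsilon_0)$ and $R_j=\operatorname{clip}(R_{j-1}\oplus R_{j-1};S_j,6\varepsilon_j)$.
3. Output the model whose consecutive blocks of $2^J$ steps are independent with covariance $R_J$.

Thus the two halves of a window are treated as independent except in directions where the data object. The algorithm needs neither $n$ nor $\tau$. Since $m2^J\le N$, it uses $O(N^3)$ operations, counting an eigendecomposition as cubic.

**Lemma 2.** *Suppose $S_j\approx_{\varepsilon_j,3n}T_{2^j}$ for $0\le j\le J$, and let $e^{\chi_i}$ be the eigenvalues of $T_{2^J}^{-1}R_J$. Then each clipping changes its argument by a matrix of rank at most $20n$. At most $6n$ of the $|\chi_i|$ exceed $7\varepsilon_J$, and the remaining ones satisfy $\sum\chi_i^2\lesssim n(J+1)$.*

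See Appendix A.2 for the proof.

**Theorem 1.** *There is a constant $K=K(d)$ such that the following holds for all $2\le k\le m$ and every field in $\mathcal F(n,s)$. If $N\ge Ks^2\lambda^6m(m/k)^{2+1/d}$, then with probability at least $1-\eta$ the patrol and algorithm above give*

$$\mathcal L_{\rm B}\le Ks^2\lambda^7\,\frac{nm}N\Big(\frac mk\Big)^{2+1/d}.$$

*If $N$ is at least $1+\tau$ times this threshold, the same bound holds for $\mathcal L_{\rm KL}$.*

See Appendix A.3 for the proof.

**Remark 2.** The learned model is periodic rather than time invariant. Any cut in time crosses at most $J+1$ of the updates in Lemma 2. The conditional mean of the future given the past therefore has dimension $O(n\log N)$, and serves as a state. By the triangle inequality, a nearly closest member of $\mathcal F(n,s)$ obeys the same bound on $\mathcal L_{\rm B}$ up to a constant. We do not claim that it can be found efficiently.

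### 3.2 Mobile sensors with static reference sensors

Suppose now that $n$ is known and $k\ge12n$. Run the patrol for the first quarter of the time. Let the columns of $\Phi\in\mathbb R^{m\times n}$ be the $n$ leading orthonormal eigenvectors of $\widehat S_1-I$, and let $\phi_i^\top$ be the rows of $\Phi$. Choose a list $\mathcal R$ of $3n$ sites, with repetitions allowed, such that

$$\phi_i^\top(\Phi_{\mathcal R}^\top\Phi_{\mathcal R})^{-1}\phi_i\le1\quad\text{for every site }i.\tag{3}$$

Appendix A.4 finds such a list in polynomial time.

During the second quarter, each team parks $3n$ reference sensors on $\mathcal R$. During the second half, the other $k-6n$ sensors patrol as before, with $b$ and $B$ recomputed for their number. Each team multiplies its own reference readings by $G=\Phi(\Phi_{\mathcal R}^\top\Phi_{\mathcal R})^{-1}\Phi_{\mathcal R}^\top$ to obtain an estimate $\hat z_t$. It then replaces (2) by

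$$u_t(i)=\hat z_t(i)+W_t(i)\,\big(y_t(i)-\hat z_t(i)\big).\tag{4}$$

Finally, apply the algorithm to the second half of the data, with $\kappa=mB^2$.

**Theorem 2.** *There is a constant $K=K(d)$ such that the following holds for all $12n\le k\le m$ and every field in $\mathcal F(n,s)$. If $N\ge Ks^4\lambda^6m^{12}(1+\tau)$, then with probability at least $1-\eta$,*

$$2\mathcal L_{\rm B}\le\mathcal L_{\rm KL}\le Ks^2\lambda^7\,\frac{nm}N\Big(\frac mk\Big)^2.$$

See Appendix A.4 for the proof.

### 3.3 Limits on every motion strategy

**Theorem 3.** *There is a constant $c=c(d)>0$ with the following property. Let $m\ge64$, $n\ge2$, $1\le k\le m$ and $N\ge n^5m^7$. Fix any motion strategy and any estimator.*

*(a) For some field in $\mathcal F(n,1)$, with probability at least $1/2$,*
$$\mathcal L_{\rm B}\ge c\,\frac{nm}N\Big(\frac mk\Big)^2.$$

*(b) If $n\ge4\cdot6^dk$, then for some field in $\mathcal F(n,1)$, with probability at least $1/2$,*
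$$\mathcal L_{\rm B}\ge c\,\frac{nm}N\Big(\frac mk\Big)^{2+1/d}.$$

*These fields have memory $\tau\le16n^2m$. The bounds hold even if $A$ and $Q$ are known.*

See Appendix A.5 for the proof. The hard field in (b) contains a weak uniform mode that a full array sees by averaging. Slow local fluctuations that sum to zero hide this mode from sensors that cannot visit most of the grid before the fluctuations change.

**Remark 3.** Fix $s$, and let $m\ge64$, $n\ge2$ and $N$ exceed the stated thresholds. Theorems 1 and 3(b) determine the minimax $\mathcal L_{\rm B}$ on $\mathcal F(n,s)$, up to logarithms, for $2\le k\le n/(4\cdot6^d)$. Now restrict to fields with $\tau\le\tau_0$, where $\tau_0\ge16n^2m$, and use $\tau_0$ in the thresholds. Then the three theorems determine both the minimax $\mathcal L_{\rm B}$ and the minimax $\mathcal L_{\rm KL}$, up to logarithms, in both regimes of Section 1.

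## 4 Learning the A Matrix and Spatial Basis Functions

The same patrol recovers the system matrices when the covariances determine them. Let $L=2n+2$, and let $H_0$ be the lower left quarter of $T_L$. Let $\widehat O$ hold the $n$ leading left singular vectors of the same quarter of $\widehat S_L$. As usual in subspace identification, take $\widehat C$ to be the first block of $\widehat O$, and $\widehat A=\widehat O_{\rm up}^\dagger\widehat O_{\rm down}$. The subscripts denote the first and last $n$ blocks.

**Corollary 1.** *Let $k\ge2$, and suppose that the field has $n$ states and $H_0$ has rank $n$. There is a constant $K'$, depending on the field, such that if $N\ge K'\lambda^6$, then with probability at least $1-\eta$ some invertible $\Gamma$ satisfies*

$$\|\widehat A-\Gamma^{-1}A\Gamma\|+\|\widehat C-C\Gamma\|\le K'\lambda^3/\sqrt N.$$

*If $A$ is diagonalizable, its eigenvalues are recovered at the same rate.*

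See Appendix A.6 for the proof. In particular, no uniformly observable path has to be supplied.

## 5 Conclusions and Future Work

We determined, up to logarithms and for polynomially long records, the minimax error of learning a linear Gaussian field on a periodic grid with speed-limited sensors. When the states sufficiently outnumber the sensors, two randomly patrolling teams are optimal. When the sensors sufficiently outnumber the states and the memory is short compared with the record, reference sensors remove the factor $(m/k)^{1/d}$.

Three questions remain. For $n/(4\cdot6^d)<k<12n$ our bounds differ by that factor. The thresholds on $N$ in Theorems 2 and 3 are probably far from necessary. It would also be useful to output a time-invariant model of order $n$ in polynomial time with the guarantee of Theorem 1.

## References

[Armstrong et al., 2026] Armstrong, R., Damle, A., and Otto, S. E. Estimating hierarchically rank structured covariance matrices. arXiv:2609.09944.

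[Bakshi et al., 2023] Bakshi, A., Liu, A., Moitra, A., and Yau, M. A new approach to learning linear dynamical systems. In *STOC*.

[Böttcher and Silbermann, 1999] Böttcher, A. and Silbermann, B. *Introduction to Large Truncated Toeplitz Matrices*. Springer.

[Dalle and De Castro, 2021] Dalle, G. and De Castro, Y. Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327.

[Fedorov, 1972] Fedorov, V. V. *Theory of Optimal Experiments*. Academic Press.

[Horvitz and Thompson, 1952] Horvitz, D. G. and Thompson, D. J. A generalization of sampling without replacement from a finite universe. *JASA*, 47:663–685.

[Jalali and Willett, 2018] Jalali, A. and Willett, R. Missing data in sparse transition matrix estimation for sub-Gaussian vector autoregressive processes. arXiv:1802.09511.

[Lan and Schwager] Lan, X. and Schwager, M. Learning a linear dynamical system model for spatio-temporal fields using a group of mobile sensing robots. Manuscript.

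[Lee, 2022] Lee, H. Improved rates for prediction and identification of partially observed linear dynamical systems. arXiv:2011.10006.

[Ruwanpathirana et al., 2026] Ruwanpathirana, A. K., Tyagi, H., and Wang, S. G. W. Learning structured linear dynamical systems from missing observations. arXiv:2610.11869.

[Sharan et al., 2018] Sharan, V., Kakade, S., Liang, P., and Valiant, G. Prediction with a short memory. In *STOC*.

[Sra, 2016] Sra, S. Positive definite matrices and the S-divergence. *Proc. AMS*, 144:2787–2797.

[Stewart and Sun, 1990] Stewart, G. W. and Sun, J. *Matrix Perturbation Theory*. Academic Press.

[Sun et al., 2025] Sun, S., Hu, W., and Wang, X. Finite sample analysis of subspace identification for stochastic systems. arXiv:2501.18853.

[Tropp, 2012] Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434.

[Tsiamis and Pappas, 2019] Tsiamis, A. and Pappas, G. J. Finite sample analysis of stochastic system identification. In *CDC*.

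[Tsybakov, 2009] Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer.

[Van Overschee and De Moor, 1996] Van Overschee, P. and De Moor, B. *Subspace Identification for Linear Systems*. Kluwer.

[Wahlberg, 1991] Wahlberg, B. System identification using Laguerre models. *IEEE Trans. Automatic Control*, 36:551–562.

[Zhang et al., 2026] Zhang, Y., Cansever, D., and Li, N. Provably efficient sensor allocation for unknown high-dimensional systems with limited sensing. arXiv:2605.16584.

## A Proofs

Integrals over the frequency $\omega$ use the normalized measure $d\omega/2\pi$.

### A.1 Proof of Lemma 1

We prove the lemma under a condition that also covers Section 3.2. Let $\beta\in\{1,b\}$ and $\kappa=mB^2\beta$.

**Condition (N).** There are a $\sigma$-field $\mathcal H$ that determines the field and an event $\mathcal E\in\mathcal H$ with the following property. Given $\mathcal H$, on $\mathcal E$, the errors $\xi=u-z$ of the two teams are independent, and each has the form

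$$\xi_t(i)=(W_t(i)-1)\big(f_t(i)+\varsigma_tq_t(i)\big)+W_t(i)v_t(i).$$

Here $f$, $q$ and the magnitudes of the sensor noises are fixed, with $f_t(i)^2\lesssim s\lambda\beta/b$ and $q_t(i)^2,\,v_t(i)^2\lesssim\lambda$. The $\varsigma_t$ and the signs of the sensor noises are fair signs, independent of each other and of the patrol.

For (2), take $\beta=b$, $f=z$ and $q=0$. Let $\mathcal H$ be generated by the field and the $|v_t^j|$. Let $\mathcal E$ be the event that all $|z_t(i)|\le2\sqrt{s\lambda}$ and all $|v_t^j|\le2\sqrt\lambda$. Its complement has probability at most $4mNe^{-2\lambda}\le\eta/8$.

**Step 1: the patrol noise.** Work given $\mathcal H$, on $\mathcal E$. The noise $\xi$ is centered, and its restrictions to slots of equal parity are independent. Also $\|\xi_t\|^2\lesssim s\lambda mB$. For any fixed array $c$ we claim that

$$E\langle c,\xi\rangle^2\lesssim s\lambda B\beta\|c\|^2,\quad\text{and}\quad E\langle c,\xi\rangle^2\lesssim s\lambda B\|c\|^2\ \text{ if $c$ is supported on one site.}\tag{5}$$

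The terms containing $q$ and $v$ are uncorrelated across times, because of their signs. At each time they split over independent sensors. They therefore contribute $\lesssim\lambda B\|c\|^2$.

The term containing $f$ is a sum of centered variables, one for each sensor and slot, and these are independent within each parity. A sensor takes $2b$ readings in a slot. By Cauchy–Schwarz, its variable has variance at most $2b\sum c^2f^2\,EW^2$, summed over its moving cell during that slot. If $c$ is supported on one site, at most two readings matter, so $2b$ becomes $2$. This proves (5).

**Step 2: whitening.** Let $Z_t=[z_t;\dots;z_{t+L-1}]$, let $\Xi^a_t=U^a_t-Z_t$, and let $O=[C;\dots;CA^{L-1}]$. Consider the subspace $\ker O^\top$ in case (a), and the whole space in case (b). Let the rows of $F$ be a basis of this subspace with $FT_LF^\top=I$. Since $T_L\succeq I$, we have $\|F\|\le1$. Put $\alpha_t=FZ_t$, so that $\operatorname{Cov}\alpha_t\preceq I$.

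In case (a), $\alpha_t$ depends only on $w_t,\dots,w_{t+L-2}$, so its covariances vanish at lags $h\ge L$. In case (b), the Markov property bounds their norms by $\varrho(h-L+1)$. In both cases the spectral density of $\alpha$ has norm at most $\Lambda$. It has rank at most $m$, since $\alpha$ is a filtered version of $z$. Its trace is therefore at most $m\Lambda$.

For a sequence of vectors $a_t$, $1\le t\le N-L+1$, put $\hat a(\omega)=\sum_t a_te^{\mathrm i\omega t}$ and

$$|a|_0=\max_t\|a_t\|,\qquad|a|_1=\big\|[a_1\ a_2\ \cdots]\big\|,\qquad|a|_2=\sup_\omega\|\hat a(\omega)\|.$$

Set $\delta=s\lambda B\beta$ and $D=s\lambda mB\Lambda$. Let $\gamma$ be $\alpha$, or one of the $F\Xi^a$ under the conditional law. For fixed sequences $a$ and unit vectors $c$,

$$E\Big\|\sum_ta_t\,(c^\top\gamma_t)\Big\|^2\lesssim\delta|a|_2^2,\qquad E\Big\|\sum_ta_t\gamma_t\Big\|^2\lesssim D\sum_ta_t^2\quad\text{for scalar }a.\tag{6}$$

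For $\alpha$, these follow from the spectral representation, using $\operatorname{Var}(c^\top\alpha_t)\le1$ and the trace bound.

For $F\Xi$, write $F^\top c=[c_0;\dots;c_{L-1}]$. Each coordinate of the first sum pairs $\xi$ with the convolution of $(c_h)$ and the corresponding coordinate of $a$. By (5) and Parseval, the total is $\lesssim\delta\int\|\hat a\|^2\|\hat c\|^2\le\delta|a|_2^2$. The second bound follows by applying the single-site case of (5) to each of the $mL$ coordinates of $\Xi_t$. Both bounds also hold when $\xi$ is restricted to slots of one parity.

**Step 3: a matrix inequality.** Let $X$ be a sum of independent centered $d_1\times d_2$ matrices of norm at most $R$, and let $\sigma^2=\max(\|EXX^\top\|,\|EX^\top X\|)$. Then

$$P(\|X\|\ge t)\le(d_1+d_2)\exp\big(-t^2/(2\sigma^2+2Rt/3)\big).$$

The same holds with $R=0$ for centered Gaussian $X$ [Tropp, 2012, Theorems 1.5 and 1.6]. Write $\|X\|_\lambda=(E\|X\|^\lambda)^{1/\lambda}$. If $d_1+d_2\le e^\lambda$, integration gives $\|X\|_\lambda\lesssim\lambda(\sigma+R)$.

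Apply this to $X=\sum_ta_t\gamma_t^\top$, treating the two parities separately when $\gamma=F\Xi$. By (6), $\sigma\lesssim\sqrt D|a|_1+\sqrt\delta|a|_2$. The vector $\xi_r$ contributes a matrix of norm at most $\sqrt L|a|_0\|\xi_r\|$. Hence one slot contributes at most

$$R\lesssim b\sqrt{s\lambda mBL}\,|a|_0\le\sqrt{\delta N}\,|a|_0,$$

where we used $N\ge mb^2L$. Therefore

$$\Big\|\sum_ta_t\gamma_t^\top\Big\|_\lambda\lesssim\lambda\big(\sqrt D\,|a|_1+\sqrt\delta\,|a|_2+\sqrt{\delta N}\,|a|_0\big).\tag{7}$$

We next show that, in $L^\lambda$ norm,

$$|\gamma|_0\lesssim\lambda\sqrt D,\qquad|\gamma|_1\lesssim\lambda\sqrt{\delta N},\qquad|\gamma|_2\lesssim\lambda\sqrt{DN}.\tag{8}$$

A maximum over $O(e^\lambda)$ variables costs only a constant factor in this norm. The first bound then follows from $E\|\alpha_t\|^2\le D$ and $\|\Xi_t\|^2\lesssim D$. The second is (7) with $a_t$ the $t$-th unit vector, because $D\le\delta N$.

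For the third, take $a_t=\cos\omega t$ or $\sin\omega t$. Then $X$ is a row vector, so $\sigma^2\le E\|X\|^2\lesssim DN$ by (6). Also $R\lesssim b\sqrt D\le\sqrt{DN}$. By Bernstein's inequality for trigonometric polynomials, the supremum over $\omega$ is at most twice the maximum over $\lceil2\pi N\rceil$ equally spaced points. This proves (8).

**Step 4: conclusion.** The matrix $(N-L+1)F(\widehat S_L-T_L)F^\top$ is the symmetric part of

$$\sum_t\big(\alpha_t\alpha_t^\top-E\alpha_t\alpha_t^\top\big)+\sum_t\alpha_t(F\Xi_t^1)^\top+\sum_t(\alpha_t+F\Xi_t^1)(F\Xi_t^2)^\top.$$

Multiply the last two sums by the indicator of $\mathcal E$. Apply (7) to each, conditionally on its first factor and $\mathcal H$, and then apply (8). Each has $L^\lambda$ norm $\lesssim\lambda^2\sqrt{D\delta N}$.

For the first sum we use the standard Gaussian decoupling. Let $\alpha'$ be an independent copy of $\alpha$. By Jensen's inequality it suffices to bound

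$$\sum_t(\alpha_t\alpha_t^\top-\alpha'_t\alpha_t'^\top)=\sum_t(a_t\gamma_t^\top+\gamma_ta_t^\top),\qquad a=\tfrac{\alpha+\alpha'}{\sqrt2},\quad\gamma=\tfrac{\alpha-\alpha'}{\sqrt2}.$$

Here $a$ and $\gamma$ are independent copies of $\alpha$, so (7) and (8) give the same bound.

Divide by $N-L+1\ge N/2$, and note that $\lambda^2\sqrt{D\delta/N}=s\lambda^3\sqrt{\kappa\Lambda/N}$. Markov's inequality gives each case with failure probability at most $e^{-\lambda}$. ∎

### A.2 Proof of Lemma 2

We use three properties of Definition 2.

- Chaining two relations adds both parameters.
- A difference of rank $r$ gives $\approx_{0,r}$.
- If $T\approx_{\varepsilon,r}T'$, then at most $2r$ eigenvalues of $T^{-1}T'$ lie outside $[e^{-\varepsilon},e^\varepsilon]$, by the min–max principle.

Write $T^{(j)}=T_{2^j}$. The covariance between the two halves of a window factors through the state, so it has rank at most $n$. Hence $T^{(j)}\approx_{0,n}T^{(j-1)}\oplus T^{(j-1)}$. By construction, $R_j\approx_{6\varepsilon_j,0}S_j$. Therefore

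$$R_{j-1}^{\oplus2}\ \approx_{6\varepsilon_{j-1},0}\ S_{j-1}^{\oplus2}\ \approx_{\varepsilon_{j-1},6n}\ (T^{(j-1)})^{\oplus2}\ \approx_{0,n}\ T^{(j)}\ \approx_{\varepsilon_j,3n}\ S_j.$$

Since $7\varepsilon_{j-1}+\varepsilon_j=(7/\sqrt2+1)\varepsilon_j\le6\varepsilon_j$, the clipping at level $j$ moves at most $20n$ eigenvalues. The same holds at level $0$, because $T^{(0)}-I$ has rank at most $n$.

Fix $j\le J$. Summing the later updates, $R_J$ differs from $2^{J-j}$ copies of $R_j$ by rank at most $20n2^{J-j}$. We also have $R_j\approx_{7\varepsilon_j,3n}T^{(j)}$. Finally, $2^{J-j}$ copies of $T^{(j)}$ agree with $T^{(J)}$ on a subspace of codimension at most $n2^{J-j}$. Thus

$$R_J\approx_{7\varepsilon_j,\,24n2^{J-j}}T^{(J)},$$

and at most $48n2^{J-j}$ of the $|\chi_i|$ exceed $7\varepsilon_j$. For $j=J$, the relation $R_J\approx_{7\varepsilon_J,3n}T^{(J)}$ improves this count to $6n$.

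The matrices $R_J-I$ and $T^{(J)}-I$ have ranks at most $40n2^J$ and $n2^J$. So at most $41n2^J$ of the $\chi_i$ are nonzero. Put $\varepsilon_{-1}=0$. For each $0\le j\le J$, at most $96n2^{J-j}$ of the $|\chi_i|$ lie in $(7\varepsilon_{j-1},7\varepsilon_j]$. Their squares sum to at most $96\cdot49\,n\varepsilon_J^2$, because $2^{J-j}\varepsilon_j^2=\varepsilon_J^2$. Summing over $j$ proves the lemma. ∎

### A.3 Proof of Theorem 1

The threshold on $N$ ensures $J\ge0$. Put $L=2^J$, so that $L\gtrsim N/(s^2\lambda^6\kappa)$. With probability at least $1-\eta$, Lemma 1 holds at all $J+1$ scales.

At scale $j$ the relative error is at most $\varepsilon_j/2\le1/2$ on a subspace of codimension $n$. Since $I\preceq T_{2^j}\preceq(1+2^jms)I$, the first step of the algorithm moves at most $2n$ eigenvalues. Hence $S_j\approx_{\varepsilon_j,3n}T_{2^j}$, and Lemma 2 applies.

The eigenvalue bounds on $S_J$ and $T_L$ give $|\chi_i|\lesssim\lambda$ for every $i$. Using $\log\cosh(\chi/2)\le\min(\chi^2/8,|\chi|/2)$, we obtain

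$$\mathrm{Bh}(T_L,R_J)\lesssim n\lambda.$$

It remains to account for treating blocks as independent. We use a mutual information bound, as in [Sharan et al., 2018]. A block of $Y$ depends on earlier blocks only through its initial state. Given that state, its covariance is at least $I$. The mutual information between a block and all earlier blocks is therefore at most $\frac n2\log(1+mLs)\lesssim n\lambda$. For $h$ blocks this gives

$$\mathrm{KL}(T_{hL}\|T_L^{\oplus h})\lesssim hn\lambda.$$

The triangle inequality for $\sqrt{\mathrm{Bh}}$ yields $\mathcal L_{\rm B}\lesssim n\lambda/L$. Horizons that are not multiples of $L$ are covered by data processing. This is the first claim.

Under the stronger threshold, $\tau\le L$. Lemma 1(b) then gives $S_J\approx_{\varepsilon_J,0}T_L$, so all $|\chi_i|\le7\varepsilon_J\le 7$. Consequently $\mathrm{KL}(T_L\|R_J)\lesssim\sum\chi_i^2\lesssim n\lambda$. The second claim follows from

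$$\mathrm{KL}(T_{hL}\|R_J^{\oplus h})=\mathrm{KL}(T_{hL}\|T_L^{\oplus h})+h\,\mathrm{KL}(T_L\|R_J).\qquad∎$$

### A.4 Proof of Theorem 2

We obtain (3) by the exchange method of [Fedorov, 1972]. First choose $n$ rows of $\Phi$ greedily, each farthest from the span of the earlier ones. Each squared distance is at least $1/m$, since the columns of $\Phi$ are orthonormal. Pad the list to length $3n$. Its Gram determinant is at least $m^{-n}$, and that of any list of this length is at most $3^n$.

If a site violates (3), adding it more than doubles the determinant. The $3n+1$ members of the new list have leverages summing to $n$, so deleting one of them keeps at least $2/3$ of the determinant. Thus (3) holds after $O(n\log m)$ exchanges. It says that every row of $G$ has norm at most one.

Next we verify Condition (N) with $\beta=1$. Let $\Sigma=\operatorname{Cov}z_t$. Apply Lemma 1(b) with $L=1$ to the first quarter, where $\kappa\le m^4$. By the threshold on $N$,

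$$\|\widehat S_1-I-\Sigma\|\le\epsilon:=1/(64m^3)$$

outside an event of probability $\eta/4$. Since $\Sigma$ has rank at most $n$, the projection $\Pi=I-\Phi\Phi^\top$ then satisfies $\|\Pi\Sigma\Pi\|\le2\epsilon$.

Write $z_t=\Sigma^{1/2}\zeta_t$ with $\zeta_t$ standard normal in the range of $\Sigma$. Outside an event of probability $\eta/8$, we have $\|\zeta_t\|^2\le4n\lambda$ for all $t$. It follows that $\|\Pi z_t\|^2\le8n\lambda\epsilon$. This implication is deterministic, so the dependence between $\Phi$ and the field does no harm.

By (4), $\xi_t(i)=(W_t(i)-1)(z_t(i)-\hat z_t(i))+W_t(i)v_t(i)$. Moreover,

$$z_t-\hat z_t=f_t-Gv_t^{\rm ref},\qquad f_t=z_t-G(z_t)_{\mathcal R},$$

where $v_t^{\rm ref}$ is the team's reference noise. Since $G\Phi_{\mathcal R}=\Phi$, the vector $f_t$ is unchanged when $z_t$ is replaced by $\Pi z_t$. Hence

$$f_t(i)^2\le(1+\sqrt{3n})^2\|\Pi z_t\|^2\le64n^2\lambda\epsilon\le\lambda/b.$$

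Let $\mathcal H$ be generated by the field, the first quarter of the data, the magnitudes of the mobile noises, and each vector $v_t^{\rm ref}$ up to sign. Then $-Gv_t^{\rm ref}=\varsigma_tq_t$ with independent fair signs $\varsigma_t$. Each entry of $Gv_t^{\rm ref}$ has variance at most one. So these entries and the mobile noises are all at most $2\sqrt\lambda$ in magnitude, outside an event of probability $\eta/8$.

Condition (N) thus holds on an event of probability at least $1-\eta/2$, and Lemma 1 holds with $\kappa=mB^2\lesssim m(m/k)^2$. The threshold on $N$ gives $\tau\le2^J$, and the argument of Appendix A.3 finishes the proof. ∎

### A.5 Proof of Theorem 3

**Step 1: the fields.** We use two constructions.

- The *masked* construction proves (b). Let $g=\lceil(2\cdot3^dk)^{1/d}\rceil$, $\nu=g^d$ and $\ell=\lfloor M/g\rfloor$. Then $2\cdot3^dk\le\nu\le2\cdot6^dk\le n/2$. If $\ell\le1$, then $m/k\lesssim1$ and (b) follows from (a). Otherwise $\ell\gtrsim(m/k)^{1/d}$. Take $\nu$ disjoint cubes of side $\ell$ that tile a cube of side $g\ell$, and call them *pieces*. They contain $m_0=\nu\ell^d\gtrsim m$ sites. Set $\delta_*=\ell^{d+1}$.
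- The *plain* construction proves (a). It has one piece containing all sites. Set $\nu=\ell=1$, $m_0=m$ and $\delta_*=m/k$.

In both cases let $a=1-1/\ell$ and $n_0=n-\nu\ge n/2$. Note that $\ell\delta_*\le m^3$.

Feed standard white noise $e_t^0$ through a Laguerre chain [Wahlberg, 1991]:

$$x_{t+1}^j=ax_t^j+\sqrt{1-a^2}\,e_t^{j-1},\qquad e_t^j=\sqrt{1-a^2}\,x_t^j-ae_t^{j-1},\qquad1\le j\le n_0.$$

Write $x_t\in\mathbb R^{n_0}$ for its state and $o_t=e_t^{n_0}$ for its output. Each stage is an orthogonal map, so

$$\begin{bmatrix}x_{t+1}\\o_t\end{bmatrix}=\begin{bmatrix}A_0&B_0\\C_0&D_0\end{bmatrix}\begin{bmatrix}x_t\\e_t^0\end{bmatrix}$$

with an orthogonal matrix. In stationarity, $o$ is standard white noise, and $x_t\sim N(0,I)$ is independent of the past of $o$.

Define two more stationary processes by

$$\sigma_{t+1}=a\sigma_t+(1-a)o_t,\qquad\mu_{t+1}=a\mu_t+\tfrac12\sqrt{1-a^2}\,\zeta_t.$$

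The $\zeta_t$ are independent standard normal vectors in the zero-sum subspace of $\mathbb R^\nu$, independent of $e^0$. In the plain construction $\mu=0$. The field vanishes outside the pieces, and inside them it is

$$z_t(i)=\mu_t(\text{piece of }i)+\sigma_t/\sqrt{m_0}+\Theta_ix_t.$$

Only the matrix $\Theta$ is unknown. Its rows vanish outside the pieces and have norm at most $\theta$, where

$$\theta^2=c_0\,\frac{nm\delta_*}{Nk}$$

and $c_0$ is a small constant. The field has $n$ states. Since $\theta\le1/4$ and $m_0\ge4$, every site has variance at most one.

The transfer function from $e^0$ to $x^j$ is

$$X_j=\frac{\sqrt{1-a^2}}{e^{\mathrm i\omega}-a}\,V^{j-1},\qquad V=\frac{1-ae^{\mathrm i\omega}}{e^{\mathrm i\omega}-a},\qquad|V|=1.$$

It satisfies $\int|X_j|^2=1$, $|X_j|^2\le2\ell$ and $|dX_j/d\omega|\le2j\ell|X_j|$. Using $I=\sum_tA_0^tB_0B_0^\top (A_0^\top)^t$, Cauchy–Schwarz and Parseval, we get

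$$\sum_{h\ge0}\|A_0^h\|_F^2=\sum_{t\ge0}(t+1)\|A_0^tB_0\|^2\le\sqrt{n_0}\,\Big(\int\|dX/d\omega\|^2\Big)^{1/2}\le2n^2\ell.\tag{9}$$

Up to scale, $\sigma$ is one more stage of the chain, and (9) also holds for the longer chain. Its transition matrix is a contraction, so its $8n^2\ell$-th power has norm at most $1/2$. The correlations of $\mu$ decay as $a^h$, which is no slower. This gives $\tau\le16n^2\ell\le16n^2m$.

**Step 2: separation.** Pair up the sites within each piece, leaving at most one over. Let $n_1=\lceil n_0/2\rceil$. For each pair and each odd column of $\Theta$, give the two entries the values $\pm\theta/\sqrt{n_1}$ in either order. Set all other entries to zero. This defines a hypercube of dimension $r\gtrsim mn$, with $r\ge32$.

By the Varshamov–Gilbert lemma [Tsybakov, 2009], there are at least $2^{r/8}$ such matrices at pairwise Hamming distance at least $r/8$. Any two satisfy $\|\Theta-\Theta'\|_F^2\gtrsim m\theta^2$.

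Let $\mathbf u$ be the unit vector that is constant on the pieces and zero elsewhere. The vector $\mathbf u$, the columns of $\Theta$, and the spatial patterns of $\mu$ lie in three mutually orthogonal subspaces. On the complement of the last, $Y$ has spectral density

$$\mathsf S_\Theta=I+\Psi\Psi^*,\qquad\Psi=H_1V^{n_0}\mathbf u+\Theta X,\qquad H_1=\frac{1-a}{e^{\mathrm i\omega}-a}.$$

We have $|H_1|\le1$ and $\|\Theta X\|^2\le2\ell nm\theta^2\le1$. So $I\preceq\mathsf S_\Theta\preceq3I$, and therefore

$$\mathrm{Bh}(\mathsf S_\Theta,\mathsf S_{\Theta'})\gtrsim\|\mathsf S_\Theta-\mathsf S_{\Theta'}\|_F^2\ge\|(\mathsf S_\Theta-\mathsf S_{\Theta'})\mathbf u\|^2=|H_1|^2\|(\Theta-\Theta')X\|^2.$$

The map $\omega\mapsto V$ carries the measure $|X_1|^2\,d\omega/2\pi$ to the uniform measure on the circle. Also $|H_1|^2=|V+a|^2/(1+a)^2$. Hence $\int|H_1|^2XX^*$ is tridiagonal, with diagonal entries $(1+a^2)/(1+a)^2\ge1/2$. On the odd indices it is at least $I/2$.

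Szegő's theorem states that $H^{-1}\log\det T_H\to\int\log\det\mathsf S$ for a continuous positive definite spectral density $\mathsf S$ [Böttcher and Silbermann, 1999]. We conclude that any two of the chosen fields satisfy

$$\mathcal L_{\rm B}(\Theta,\Theta')\gtrsim m\theta^2.\tag{10}$$

**Step 3: predicting the output of the chain.** Condition on the strategy's private randomness. Let $\Theta_{(t)}$ collect the rows of $\Theta$ at the sensor positions, and let $r_t=\Theta_{(t)}x_t+v_t\in\mathbb R^k$. A sensor inside a piece reads

$$y_t^j=r_t^j+\mu_t(\text{its piece})+\sigma_t/\sqrt{m_0},\tag{11}$$

and a sensor outside reads $r_t^j$.

Let $\mathcal G_t$ be generated by all $o_{t'}$ with $t'<t$, and by $r_{t'},\mu_{t'}$ with $1\le t'<t$. It determines $\sigma_t$ and the positions at time $t$.

Orthogonality gives $x_{t'}=A_0^\top x_{t'+1}+C_0^\top o_{t'}$. Thus each earlier state equals $(A_0^\top)^{t-t'}x_t$ plus a function of the past of $o$. By Bayes' rule, given $\mathcal G_t$ and $r_t$, the state $x_t$ is Gaussian with some mean $\hat x_t^+$ and with covariance $P_t^+$ satisfying

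$$(P_t^+)^{-1}=I+\sum_{t'=1}^tA_0^{t-t'}\Theta_{(t')}^\top\Theta_{(t')}(A_0^\top)^{t-t'}.$$

Given $\mathcal G_t$ alone, the last term is absent; call the mean and covariance $\hat x_t$ and $P_t$. By (9),

$$\operatorname{tr}(I-P_t)\le\operatorname{tr}(I-P_t^+)\le\epsilon:=2n^2\ell k\theta^2.$$

It follows that $E\|\hat x_t\|^2=E\operatorname{tr}(I-P_t)\le\epsilon$. Since $N\ge n^5m^7$, we have $\epsilon\le1/2$ and $N\epsilon^2\le4c_0^2nm$.

Put $\hat o_t=C_0\hat x_t^+$ and $\tilde o_t=o_t-\hat o_t$. Given $\mathcal G_t$ and $r_t$, the variable $\tilde o_t$ is centered Gaussian with variance $1-C_0(I-P_t^+)C_0^\top\in[1-\epsilon,1]$. Its conditional covariance with $x_{t+1}$ is $-A_0(I-P_t^+)C_0^\top$, which has norm at most $\epsilon$. Hence

$$E\|\hat x_{t+1}\|^2\le E\|A_0\hat x_t^+\|^2+2\epsilon^2.$$

Orthogonality gives $\|A_0\hat x_t^+\|^2=\|\hat x_t^+\|^2-\hat o_t^2$. Also $\operatorname{tr}(P_t-P_t^+)\le k\theta^2$, so $E\|\hat x_t^+\|^2\le E\|\hat x_t\|^2+k\theta^2$. Summing from $\hat x_1=0$ yields

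$$\sum_{t\le N}E\hat o_t^2\le N(k\theta^2+2\epsilon^2).\tag{12}$$

**Step 4: hiding the prediction.** Let $h_1=0$ and $h_{t+1}=ah_t+(1-a)\hat o_t$. Then $h_t$ is $\mathcal G_t$-measurable and $\sum h_t^2\le\sum\hat o_t^2$. The process $\tilde\sigma_t=\sigma_t-h_t$ obeys the recursion for $\sigma$, with $\tilde o$ in place of $o$. We now absorb $h_t$ into another term of (11).

In the plain construction, put $\tilde r_t=r_t+h_t\mathbf 1/\sqrt m$ and $\tilde\mu_t=0$.

In the masked construction, put $\tilde r_t=r_t$. For each piece $p$, let $\operatorname{dist}_t(p)$ be its $\ell^\infty$ distance to the nearest sensor. Define

$$\chi_t(p)=\max\{0,\,1-\operatorname{dist}_t(p)/\ell\}.$$

Each sensor makes at most $3^d$ of these values positive, so their average $\bar\chi_t$ is at most $1/2$. The vector $\psi_t=(\chi_t-\bar\chi_t)/(1-\bar\chi_t)$ sums to zero, has entries in $[-1,1]$, and equals one on every occupied piece. The speed limit gives $|\chi_t(p)-\chi_{t-1}(p)|\le1/\ell$, and hence

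$$|\psi_t(p)-\psi_{t-1}(p)|\le6/\ell.$$

This is the only place where the speed limit is used. Put $\tilde\mu_t=\mu_t+\psi_th_t/\sqrt{m_0}$.

In both constructions, (11) remains true with tildes on $r$, $\mu$ and $\sigma$. By induction on $t$, the whole record of positions and readings is a function of $\sigma_1$ and $(\tilde\mu_t,\tilde r_t,\tilde o_t)_{t\le N}$. This function does not depend on $\Theta$. When $\Theta=0$, the process $\tilde\mu$ has the law of $\mu$, and the $\tilde r_t,\tilde o_t$ are independent standard normal.

We compare the law under $\Theta$ with this reference law by the chain rule, revealing $\tilde\mu_t,\tilde r_t,\tilde o_t$ in that order. By convexity, conditioning also on $\mathcal G_t$ can only increase each term.

- The variable $\tilde o_t$ contributes at most $\epsilon^2$.
- The variable $r_t$ has conditional mean $\Theta_{(t)}\hat x_t$ and covariance $I+\Theta_{(t)}P_t\Theta_{(t)}^\top$. Its expected contribution is $\lesssim k\theta^2\epsilon+k^2\theta^4\lesssim\epsilon^2$. In the plain construction, the shift in $\tilde r_t$ adds $O(kEh_t^2/m)=O(Eh_t^2/\delta_*)$.
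- In the masked construction, $\tilde\mu_1=\mu_1$ contributes nothing. For $t\ge2$, the innovation of $\tilde\mu_t$ has its reference covariance, and its mean is
$$\Delta_t=\big((1-a)\psi_t\hat o_{t-1}+a(\psi_t-\psi_{t-1})h_{t-1}\big)/\sqrt{m_0}.$$
Its contribution is
$$\frac{2\|\Delta_t\|^2}{1-a^2}\lesssim\frac{\nu}{m_0\ell}\big(\hat o_{t-1}^2+h_{t-1}^2\big)=\frac{\hat o_{t-1}^2+h_{t-1}^2}{\delta_*}.$$

Let $\mathbb P_\Theta$ be the law of the record. Summing these terms and using (12) and data processing, we obtain

$$\mathrm{KL}(\mathbb P_\Theta\|\mathbb P_0)\lesssim N\epsilon^2+Nk\theta^2/\delta_*\lesssim c_0nm.$$

**Step 5: conclusion.** For small $c_0$, this divergence is at most a quarter of $\log2^{r/8}$. So is $\log 2$, because $r\ge32$. By Fano's inequality [Tsybakov, 2009], every test among the chosen fields errs with probability at least $1/2$ for one of them.

Consider the test that selects the field nearest to the learned model. By (10) and the triangle inequality, whenever it errs,

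$$\mathcal L_{\rm B}\gtrsim m\theta^2=c_0\,\frac{nm}N\cdot\frac mk\cdot\delta_*.$$

The plain construction has $\delta_*=m/k$, and the masked one has $\delta_*\gtrsim(m/k)^{1+1/d}$. This proves (a) and (b). ∎

### A.6 Proof of Corollary 1

Lemma 1(b) with $L=2n+2$ estimates $H_0$ within $O(\lambda^3/\sqrt N)$, where constants now depend on the field. The matrix $H_0$ factors through $O=[C;\dots;CA^n]$ and has rank $n$, so the two have the same range. By Wedin's theorem [Stewart and Sun, 1990], $\widehat O$ is within $O(\lambda^3/\sqrt N)$ of an orthonormal basis $O\Gamma$ of that range.

By Cayley–Hamilton, $O_{\rm up}$ has full column rank. Hence $(O_{\rm up}\Gamma)^\dagger O_{\rm down}\Gamma=\Gamma^{-1}A\Gamma$. The pseudo-inverse is locally Lipschitz at matrices of full column rank, which gives the stated bound. The claim about eigenvalues follows from the Bauer–Fike theorem and continuity of eigenvalues. ∎
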